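\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact safety margins of Gaussian process pose control\\ under unknown actuation couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle can learn the difference between its achieved and commanded velocities with a Gaussian process (GP) and subtract the posterior mean from a dual-quaternion tracking law. Under a heading error or an actuation coupling, the GP is then trained on labels that its own predictions have altered. We determine how much coupling this loop tolerates. The GP takes the pose and the nominal command as inputs, and is retrained whenever some posterior variance has fallen by a factor $1+\beta$. Let $\kappa$ be the best Lipschitz constant, over all Euclidean norms, of the residual as a function of the achieved velocity.

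If the residual lies in the Hilbert space of the kernel, the labels are exact and $(1+\beta)\kappa^2<1$, then the pose error is bounded uniformly over all references and tends to zero from every initial pose. A high-probability bound covers noisy labels. The main result is a converse. It holds for a squared exponential pose kernel that is affine in the command, and for every smooth, bounded, strongly monotone, position-dependent linear coupling of the translational velocities. If $(1+\beta)\kappa^2>1$, arbitrarily slow references cause arbitrarily large position errors, although the labels are exact and the controller without learning is safe.

For constant heading errors the threshold is $60^\circ$ under continuous retraining and about $41.4^\circ$ for $\beta=1$. With two sufficiently long training batches, every nonzero heading error below $90^\circ$ can produce an error above any prescribed level.
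\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{erial} and underwater vehicles are often steered through velocity commands, and the velocity they achieve differs from the one requested. Part of the difference is additive, such as wind or current. Another part depends on the motion. A heading error in an inner loop rotates the commanded velocity, a weak actuator scales it, and imperfect motor mixing transfers it from one axis to another.

Gaussian process (GP) controllers learn this residual and cancel it. Tracking guarantees are available for underactuated vehicles \cite{beckers}, for episodic learning \cite{lederer} and under computational delay \cite{dai}. Yago Nieto, Anahory Simoes, Giribet and Colombo \cite{source} bring the method to pose tracking with dual quaternions, with retraining in batches. Their motivation is actuation coupling and magnetometer-induced error. Their stability theorem, however, takes the labels to be samples of a fixed function of the GP input. A coupling breaks this assumption: the prediction changes the command, the command changes the residual, and the residual is the next label. Whether such a loop is safe is therefore not settled by their analysis.

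Adaptive control usually handles this circularity by assuming that the residual is a contraction in the command \cite{calise}, or that the cancellation equation has a unique fixed point \cite{chowdhary}. A contraction condition also governs retraining in performative prediction \cite{perdomo}. For recursive least squares there is Ljung's sufficient positive-real condition \cite{ljung}. Counterexamples show that adaptation can destabilize a loop \cite{rohrs}. These results do not locate the boundary between safe and unsafe couplings for a GP controller.

Here we locate it. The answer involves a coupling index $\kappa$, which for linear couplings is the value of a linear matrix inequality, and a number $\beta\ge0$ that measures how stale the model may become.
\begin{enumerate}
\item If $(1+\beta)\kappa^2<1$ and the residual is in the reproducing kernel Hilbert space (RKHS), the controller is globally safe and, with exact labels, convergent. The coupling may be nonlinear and no excitation is required (Theorem~\ref{thm:safe}).
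\item If $(1+\beta)\kappa^2>1$, no bound on the position error holds, even for arbitrarily slow references (Theorem~\ref{thm:unsafe}). We prove this in the nonlinear closed loop, for the squared exponential kernel and the position-dependent translational couplings of Assumption~\ref{as:2}.
\item In the same class, retraining by the clock with two long batches fails for every coupling matrix whose square is nonzero somewhere, however small it is (Theorem~\ref{thm:clock}).
\end{enumerate}
One consequence is that safety is not a local property. Two distant regions, each harmless alone, can be unsafe together.

The first result is a small-gain argument built from known tools: the loss identity of ridge regression \cite{zhdanov}, and the rare updates and mixture martingales of \cite{abbasi}. For scalar couplings it gives margins of the same form as those of linear quadratic regulators \cite{safonov,shaked}. The converse results are the main contribution, and we know of no earlier exact condition of this kind. Their closest relative is the exactness of scaled small-gain tests against arbitrary time-varying operators \cite{megretski,shamma}, whose duality argument we borrow. In that theory an adversary chooses the uncertain operator. Here the plant and the learning algorithm are fixed, and only the reference is chosen. We also use two known phenomena: least squares is fragile along weakly excited directions \cite{laiwei}, and the Gaussian kernel turns local data into global information \cite{karvonen}.

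Section~II describes the vehicle and Section~III proves the guarantee. Section~IV proves the converses, Section~V computes margins in examples, and Section~VI lists what remains open.

\section{Nominal controller and actuation model}

\subsection{Nomenclature}

Table~\ref{tab:nom} collects the main symbols. For a positive operator $R$ we write $\|x\|_R^2=x^\T Rx$, summed over rows if $x$ is a vector-valued model. The transpose denotes the adjoint in Hilbert space, and $\|\cdot\|_2$ is the $L^2$ norm in time. Constants $C$ may change from line to line.

\begin{table}[h]
\centering
\caption{Main symbols.}\label{tab:nom}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$Q=(q,p)$, $Q_d$ & Pose (unit quaternion and position) and desired pose\\
$\xi=(\omega,v)$, $\xi_d$ & Achieved and desired velocity in $\R^6$\\
$a$, $u$ & Nominal and applied command\\
$y=\xi-u$ & Training label\\
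$\zeta=\xi-a$ & Velocity error\\
$\phi$, $R_t$, $\theta_t$ & Feature map, information operator and fitted model\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Nominal control design}

We identify $Q$ with the unit dual quaternion $q+\varepsilon\frac12p\circ q$. Its kinematics are $\dot q=\frac12q\circ\omega$ and $\dot p=v$. A \emph{reference} is a continuous curve $Q_d$ with piecewise continuous velocity $\xi_d$. Put $\overline{\delta q}=q_d^*\circ q=(\delta q,\delta q_0)$, $\delta p=p-p_d$ and
\[
E=|\delta q|^2+|\delta p|^2 .
\]
The nominal command $a=(a_\omega,a_v)$ is
\begin{equation}\label{eq:nominal}
a_\omega=\overline{\delta q}^{\,*}\circ\omega_d\circ\overline{\delta q}-hK_\omega\delta q,
\qquad a_v=v_d-K_v\delta p ,
\end{equation}
with constant symmetric gains $K_\omega,K_v\succeq\alpha I$, $\alpha>0$. This is the law of \cite{source}, with the sign of $\delta q_0$ implemented by hysteresis \cite{mayhew}: $h\in\{\pm1\}$ starts with $h\delta q_0\ge0$ and flips when $h\delta q_0=-1/2$.

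\begin{lemma}\label{lem:nominal}
Along any motion,
\[
E(T)+\alpha\int_0^TE\,dt\le 8E(0)+\frac1\alpha\int_0^T|\zeta|^2dt .
\]
If $\zeta\in L^2(0,\infty)$, then $E(t)\to0$.
\end{lemma}

\textit{Proof:} Let $V=4(1-h\delta q_0)+|\delta p|^2$. Since $h\delta q_0\ge-1/2$, we have $E\le V\le8E$. The errors obey $\dot{\delta q}_0=\frac12\delta q^\T(hK_\omega\delta q-\zeta_\omega)$ and $\dot{\delta p}=-K_v\delta p+\zeta_v$. Hence
\[
\dot V\le-\alpha E+|\zeta|^2/\alpha\le-\alpha V/8+|\zeta|^2/\alpha .
\]
Each flip lowers $V$ by $4$. Both claims follow by integration. \hfill$\square$

\subsection{Actuation model}

The achieved velocity is related to the applied command by
\begin{equation}\label{eq:plant}
\xi=u+\rho(Q,\xi),
\end{equation}
where $\rho$ is unknown. For example, $\xi=B(Q)u+d(Q)$ corresponds to $\rho=(I-B^{-1})\xi+B^{-1}d$. The pose is measured exactly.

The \emph{coupling index} $\kappa$ is the infimum of the numbers $L$ for which some matrix $P\succ0$ satisfies
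\begin{equation}\label{eq:index}
\|\rho(Q,\xi)-\rho(Q,\xi')\|_P\le L\|\xi-\xi'\|_P\quad\text{for all }Q,\xi,\xi'.
\end{equation}
A purely additive disturbance has $\kappa=0$. If $\rho$ is affine in $\xi$ with slope $J(Q)$, then \eqref{eq:index} is the matrix inequality $J(Q)^\T PJ(Q)\preceq L^2P$, with one $P$ for all $Q$. For constant $J$ the index is the spectral radius. In general it can exceed even the joint spectral radius of the matrices $J(Q)$ \cite{ando}.

\section{Learning-based control and its guaranteed margin}

\subsection{Learning with Gaussian processes}

The GP input is $z=(Q,a)$. All six outputs have zero prior mean, the same kernel $k$ and the same noise parameter $\sigma>0$. These hyperparameters are fixed. Let $\phi$ be a feature map with $\phi(z)^\T\phi(z')=k(z,z')/\sigma^2$. The posterior mean given the data up to time $t$ is $z\mapsto\theta_t\phi(z)$, where
\begin{equation}\label{eq:gp}
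R_t=I+\int_0^t\phi\phi^\T ds,\qquad
\theta_t=\Big(\int_0^t(y\,ds+\sigma_0\,dW)\,\phi^\T\Big)R_t^{-1}.
\end{equation}
Here $\phi$ is evaluated along the motion and $W$ is a standard Brownian motion in $\R^6$. The labels are \emph{exact} if $\sigma_0=0$ and \emph{noisy} if $\sigma_0=\sigma$. The posterior covariance is $\sigma^2R_t^{-1}$, and the information gain is $\gamma_t=\frac12\log\det R_t$.

Let $[t]$ be the last update time not later than $t$, where $0$ counts as an update time. The controller is
\begin{equation}\label{eq:control}
u=a-\theta_{[t]}\phi(Q,a).
\end{equation}
Consequently the velocity error equals the prediction error:
\begin{equation}\label{eq:innov}
\zeta=y-\theta_{[t]}\phi .
\end{equation}

For $\beta>0$, the \emph{$\beta$-rule} updates at the first time after the previous update $t_n$ at which
\[
\big\|R_{t_n}^{-1/2}R_tR_{t_n}^{-1/2}\big\|=1+\beta .
\]
At that time the posterior variance of some linear functional has fallen by the factor $1+\beta$. Each update multiplies $\det R$ by at least $1+\beta$, so at most $2\gamma_T/\log(1+\beta)$ updates occur in $(0,T]$. The \emph{$0$-rule} is continuous retraining, $[t]=t$.

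\begin{lemma}\label{lem:gain}
Use the $\beta$-rule with exact labels. For every update time $t_0$, every $T\ge t_0$ and every model $g$,
\[
\int_{t_0}^T|y-\theta_{[t]}\phi|^2dt\le(1+\beta)\Big(\|g-\theta_{t_0}\|_{R_{t_0}}^2+\int_{t_0}^T|y-g\phi|^2dt\Big).
\]
This holds for arbitrary locally square-integrable signals $y$ and $\phi$.
\end{lemma}

\textit{Proof:} Let $\mathcal L(T)$ be the minimum of the bracket over $g$. It is attained at $\theta_T$. Write $e=y-\theta_{[t]}\phi$. If $\beta=0$, differentiation gives $\dot{\mathcal L}=|e|^2$. If $\beta>0$, let $t_n\le t\le t_{n+1}$ and let $A$ map $g$ to $g\phi\in L^2(t_n,t)$. Then $\|AR_{t_n}^{-1}A^\T\|\le\beta$, and
\[
\mathcal L(t)-\mathcal L(t_n)=\min_g\big\{\|g\|_{R_{t_n}}^2+\|e-Ag\|_2^2\big\}
=\big\langle e,(I+AR_{t_n}^{-1}A^\T)^{-1}e\big\rangle\ge\frac{\|e\|_2^2}{1+\beta}.
\]
Sum over the batches. \hfill$\square$

\begin{lemma}\label{lem:noise}
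Use the $\beta$-rule with noisy labels, and let $n(t)\in\R^6$ be the part of $\theta_{[t]}\phi$ that is due to $dW$ in \eqref{eq:gp}. With probability at least $1-\delta$, for all $T$,
\[
\int_0^T|n|^2dt\le288(1+\beta)^2\sigma^2\big(\gamma_T+\log(12/\delta)\big).
\]
\end{lemma}

The proof is in the Appendix.

\subsection{Safety guarantee}

\begin{assumption}\label{as:1}
The map $\phi$ is locally Lipschitz, $k(z,z)\le C(1+|a|^2)$, and the components of $\rho$ belong to the RKHS of $k$. Their total norm is denoted by $\|\rho\|_k$.
\end{assumption}

\begin{theorem}\label{thm:safe}
Let Assumption~\ref{as:1} hold, use the $\beta$-rule, and suppose that
\[
(1+\beta)\kappa^2<1 .
\]
Then the closed loop has a global solution, and there is a constant $C$, independent of the reference and the initial pose, with the following properties.

(i) With exact labels, $E(t)\to0$, and for all $T$,
\[
E(T)+\alpha\int_0^TE\,dt\le8E(0)+C\sigma^2\|\rho\|_k^2 .
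\]

(ii) With noisy labels, with probability at least $1-\delta$, the same inequality holds for all $T$ with $\|\rho\|_k^2+\gamma_T+\log(12/\delta)$ in place of $\|\rho\|_k^2$.
\end{theorem}

\textit{Proof:} Choose $L$ and $P$ in \eqref{eq:index} with $L\sqrt{1+\beta}<1$. By contraction, \eqref{eq:plant} defines $\xi$ as a locally Lipschitz function of $(Q,u)$, so local solutions exist and are unique.

Write $\rho=g\phi$ with $\|g\|=\sigma\|\rho\|_k$. The label is $y=\rho(Q,\xi)$, whereas $g\phi(z)=\rho(Q,a)$. Thus $\|y-g\phi\|_P\le L\|\zeta\|_P$. All outputs share one kernel, so the regression commutes with multiplication by $P^{1/2}$. Apply Lemma~\ref{lem:gain} to the labels $P^{1/2}y$ and use \eqref{eq:innov}. On $[0,T]$ this gives
\[
\|P^{1/2}\zeta\|_2\le\sqrt{1+\beta}\,\big(\|P^{1/2}g\|+L\|P^{1/2}\zeta\|_2\big)+\|P^{1/2}n\|_2 ,
\]
where $n=0$ for exact labels. Therefore $\|\zeta\|_2\le C(\sigma\|\rho\|_k+\|n\|_2)$. Lemmas~\ref{lem:nominal} and~\ref{lem:noise} give the inequalities on the interval of existence.

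On a bounded time interval, $\gamma_T\le\frac12\int_0^T\|\phi\|^2dt\le C'\int_0^T(1+E)\,dt$. By Gronwall's inequality $E$ stays bounded there. So do $\phi$, $\theta_t$, the number of updates and the number of flips. The solution is therefore global. With exact labels $\zeta\in L^2(0,\infty)$, so $E(t)\to0$. \hfill$\square$

\begin{remark}
The controller uses neither $P$ nor $\|\rho\|_k$. The estimates also hold if updates are made earlier than the $\beta$-rule requires.
\end{remark}

\section{Exactness of the margin}

\subsection{The converse theorem}

\begin{assumption}\label{as:2}
The kernel is $k=k_R(q,q')\,k_P(p,p')\,(1+a^\T a')$, where
\[
k_R=\exp\frac{\langle q,q'\rangle^2-1}{\ell_R^2},\qquad
k_P=c+\exp\Big(-\frac{|p-p'|^2}{2\ell^2}\Big),\qquad c\ge0 .
\]
The residual is $\rho(Q,\xi)=(0,J(p)v)$, where $J:\R^3\to\R^{3\times3}$ is smooth and bounded. The actuator is strongly monotone: $x^\T(I-J(p))x\ge c_0|x|^2$ for some $c_0>0$ and all $x,p$. The labels are exact.
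\end{assumption}

The factor $k_R$ is the squared exponential kernel of the Frobenius distance between rotation matrices. Kernels that are affine in the command appear in \cite{castaneda}. Taking $c>0$ puts constant couplings in the RKHS.

The plant is now $v=B(p)u_v$ with $B=(I-J)^{-1}$. The matrix $B$ is bounded and its symmetric part is uniformly positive definite. Without learning, $\dot{\delta p}=-BK_v\delta p+(B-I)v_d$, and the function $\delta p^\T K_v\delta p$ shows that $|\delta p|\le C\sup|v_d|$ from zero initial error. Thus the nominal controller tracks slow references accurately.

\begin{theorem}\label{thm:unsafe}
Let Assumption~\ref{as:2} hold, use the $\beta$-rule, and suppose that
\[
(1+\beta)\kappa^2>1 .
\]
For all $b_0,M>0$ there is a reference with $\sup|\xi_d|\le b_0$ such that the closed loop, started with zero error, has $|\delta p(t)|>M$ at some time. If $\beta=0$, then for any given $m$ one can take $\xi_d$ of class $C^m$ with its first $m$ derivatives also bounded by $b_0$.
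\end{theorem}

Call the loop \emph{safe} if, from zero initial error, $|\delta p(t)|$ is bounded uniformly in $t$ and in the references with $\sup|\xi_d|\le1$.

\begin{corollary}\label{cor:iff}
Under Assumptions~\ref{as:1} and~\ref{as:2}, and if $(1+\beta)\kappa^2\ne1$, the $\beta$-rule is safe if and only if $(1+\beta)\kappa^2<1$.
\end{corollary}

The reference that proves Theorem~\ref{thm:unsafe} has four stages. A survey makes the GP treat distant places as almost perfectly correlated. A cycle through those places then amplifies a small model error. A slight change of rotation axis converts it into a large spurious coupling from yaw rate to velocity. Finally, a gentle yaw throws the vehicle off course. We construct the first three stages in an idealized regression problem and then realize them in closed loop.

Under Assumption~\ref{as:2} the rotational labels vanish, so $q=q_d$ at all times. From now on $\theta$ denotes the three translational rows of the model. We write
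\[
\phi(Q,a)=\Phi(Q)\oplus\big(\Phi(Q)\otimes a\big)\in H_0\oplus(H_0\otimes\R^6),\qquad
\Phi=\sigma^{-1}\Phi_P\otimes\Phi_R ,
\]
where $\Phi_P$ and $\Phi_R$ are the canonical feature maps of $k_P$ and $k_R$. They are smooth and have constant norm, and $\Phi_R$ is an immersion. Let $e_1,e_2,e_3$ be the angular basis vectors of $\R^6$. Let $H_v\subset H_0\otimes\R^6$ be the subspace belonging to the three translational commands. The \emph{slope} of a model is $\|\Phi\|\,\|\theta|_{H_v}\|$. It bounds the Lipschitz constant of the prediction with respect to $a_v$.

\subsection{Plans}

A \emph{move} is a pair $(Q_i,r_i)$ with $r_i=(r_{i,\omega},r_{i,v})\in\R^6$. It idealizes a small oscillation about $Q_i$ with nominal command along $r_i$. A \emph{plan} is a finite list of moves. Each move lasts for $\tau\in[0,1]$ and supplies the feature and label
\begin{equation}\label{eq:move}
\psi_i=\Phi(Q_i)\otimes r_i,\qquad
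\bar y_i=J_i\bar v_i,\qquad \bar v_i=B_i(r_{i,v}-\bar\theta\psi_i).
\end{equation}
Here $J_i=J(p_i)$, $B_i=B(p_i)$, and $\bar\theta,\bar R$ are computed from these data as in \eqref{eq:gp}. The model $\bar\theta$ in \eqref{eq:move} is updated continuously if $\beta=0$, and at the end of each move if $\beta>0$. It vanishes on the summand $H_0$.

The \emph{size} of a move is $s=\psi^\T\bar R^{-1}\psi$, evaluated at its start. A plan is \emph{admissible} if $\beta=0$ or all sizes are less than $\beta$.

During a move the fit changes only along $\psi^\T\bar R^{-1}$. Its value $\mu(\tau)$ at $\psi$ satisfies $(1+s\tau)\mu(\tau)=\mu(0)+s\int_0^\tau\bar y$. Solving this equation, with $BJ=B-I$, gives the model after the move:
\begin{equation}\label{eq:step}
\bar\theta^+=\bar\theta-\frac{I-N}{s}\,(\bar\theta\psi-Jr_v)\,\psi^\T\bar R^{-1},
\qquad
N=\begin{cases}I-\frac{s}{1+s}B,&\beta>0,\\[1mm] (1+s)^{-B},&\beta=0.\end{cases}
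\end{equation}
For $s>0$ the matrix $I-N$ commutes with $J$. It is invertible because the eigenvalues of $B$ have positive real parts. Every fit also satisfies the normal equation
\begin{equation}\label{eq:normal}
\bar\theta=\sum_i\int(\bar y_i-\bar\theta\psi_i)\,\psi_i^\T\,d\tau ,
\end{equation}
taken over the data seen so far.

We will use the following \emph{continuity of plans}. Suppose that a list of moves starts from $\bar\theta=0$ and some operator $\bar R$. By \eqref{eq:step} and the rank-one update formula for $\bar R^{-1}$, the sizes, the labels and all values $\bar\theta\psi_j$ are continuous functions of the $J_i$, the $r_{i,v}$ and the initial covariances $\psi_i^\T\bar R^{-1}\psi_j$.

\subsection{Correlating distant places}

A \emph{survey} is a plan whose vectors $r_i$ all lie in $\mathrm{span}(e_1,e_2)$. Its labels vanish, so it leaves $\bar\theta=0$ and changes only $\bar R$. Splitting its moves into smaller ones makes it admissible. Fix an attitude $q_*$.

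\begin{lemma}\label{lem:survey}
Let finitely many points $p_i\in\R^3$, not necessarily distinct, and vectors $f_i\in\R^4$ be given. There are a survey, attitudes $q_i$ arbitrarily close to $q_*$, and vectors $\omega_i\in\mathrm{span}(e_1,e_2)$ such that, after the survey, all the numbers
\[
\big(\Phi(q_i,p_i)\otimes\omega_i\big)^\T\bar R^{-1}\big(\Phi(q_j,p_j)\otimes\omega_j\big)
\]
are arbitrarily close to $f_i^\T f_j$.
\end{lemma}

\textit{Proof:} Choose Euclidean coordinates in which $\ell=1$ and no $p_i$ has zero third coordinate. Put $G(x)=e^{-|x|^2/2}$. The Gaussian RKHS consists of the functions $Gf$, where $f=\sum f_\nu x^\nu$ is entire and $\|f\|^2=\sum\nu!f_\nu^2<\infty$ \cite{steinwart}. These functions vanish at infinity. If $c>0$, the RKHS of $k_P$ is the orthogonal sum of this space and the constants.

For odd $n\ge3$ let
\[
F_n(x)=x_3+(x_1^n+x_2^n+x_3^n)/\sqrt{n!}.
\]
Let $Z_n$ be its real zero set in the unit ball. Let $k_n$ be the reproducing kernel of the subspace of functions in the RKHS of $k_P$ that vanish on $Z_n$. We claim that, along a subsequence,
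\begin{equation}\label{eq:rankone}
k_n(p_i,p_j)\to c_ic_j\quad\text{with all }c_i\neq0 .
\end{equation}

The leading form of $F_n$ is irreducible over $\C$, so $F_n$ is irreducible. The origin is a regular real zero. Hence an entire function that vanishes on $Z_n$ vanishes on the whole complex hypersurface $\{F_n=0\}$ and is divisible by $F_n$. The real points of this hypersurface are unbounded because $n$ is odd. A function in our subspace therefore has no constant part. It equals $Gf$ with $f=gF_n$ and $g=\sum g_\nu x^\nu$ entire.

Fix $t>0$ and consider the complex torus $|x_1|=\sqrt n$, $|x_2|=|x_3|=t$. Since $n^j/j!\le n^n/n!$ for every $j$, the mean of $|f|^2$ on the torus is at most $e^{2t^2}\|f\|^2n^n/n!$. For large $n$ we have $|F_n|^2\ge n^n/(4\,n!)$ there. Parseval's identity gives
\[
\sum_\nu|g_\nu|^2n^{\nu_1}t^{2(\nu_2+\nu_3)}\le4e^{2t^2}\|f\|^2 .
\]
The same holds with the variables permuted. Thus $\sum_{\nu\ne0}|g_\nu|^2t^{2|\nu|}\le12t^2e^{2t^2}\|f\|^2/n$ for large $n$.

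Also $F_n\to x_3$ locally uniformly. So, along a subsequence, each of the norm-bounded functions $k_n(\cdot,p_j)$ converges to a multiple of $x_3G$. The matrix $(k_n(p_i,p_j))$ then has a positive semidefinite limit of rank at most one. Since $\|F_n\|^2=4$, we have $k_n(p_i,p_i)\ge(GF_n)(p_i)^2/4$, so the diagonal of the limit is positive. This proves \eqref{eq:rankone}.

Now consider the features $\Phi(q,p)\otimes\omega$ with $p\in Z_n$, $q$ arbitrary and $\omega\in\{e_1,e_2\}$, together with the features $\Phi(q_*,p_i)\otimes e_1$. Survey increasing finite subsets with dense union, with weights tending to infinity. Then $\bar R^{-1}$ converges strongly to the orthogonal projection onto the complement of their span. Let $\Pi$ be the projection onto the complement of $\Phi_R(q_*)\otimes e_1$. The covariances in the statement converge to
\[
\sigma^{-2}k_n(p_i,p_j)\,\big\langle\Pi(\Phi_R(q_i)\otimes\omega_i),\,\Pi(\Phi_R(q_j)\otimes\omega_j)\big\rangle .
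\]

The map $(q,t)\mapsto\Pi(\Phi_R(q)\otimes(e_1+te_2))$ vanishes at $(q_*,0)$. Its differential there is injective, because $\Phi_R$ is an immersion of constant norm. Identify the range of the differential isometrically with $\R^4$. Since $\omega_i$ may be rescaled freely, we can make $\Pi(\Phi_R(q_i)\otimes\omega_i)$ arbitrarily close to $\sigma f_i/c_i$, with $q_i$ close to $q_*$. Make this choice first, then take $n$ large, and then take the survey large. \hfill$\square$

\subsection{Amplification}

\begin{lemma}\label{lem:plan}
Suppose that $(1+\beta)\kappa^2>1$. For all $\Lambda,\eta>0$ there is an admissible plan whose models all have slope at most $\eta$, and whose final model satisfies
\begin{equation}\label{eq:loaded}
\bar\theta\big(\Phi(Q)\otimes e_3\big)=\big(\Phi(Q)^\T\Phi(Q_f)\big)\,w_f\quad\text{for all }Q,
\qquad |w_f|\ge\Lambda .
\end{equation}
Here $Q_f$ is the pose of the last move.
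\end{lemma}

\textit{Proof:} \emph{Step 1: duality.} Choose $L$ with $(1+\beta)^{-1}<L^2<\kappa^2$. Let $\mathcal J$ be the closure of the range of $J$, which is compact. Every $P\succeq0$ of unit trace satisfies
\[
\max_{J\in\mathcal J,\ |x|=1}\tr\big[P\,(Jxx^\T J^\T-L^2xx^\T)\big]\ge0 ,
\]
since otherwise $P\succ0$ and $\kappa\le L$. By the minimax theorem there are finitely many $J_i\in\mathcal J$ and nonzero $x_i\in\R^3$ with
\begin{equation}\label{eq:dual}
\sum_iJ_ix_ix_i^\T J_i^\T\succeq L^2\sum_ix_ix_i^\T .
\end{equation}
Let $\mathcal V\subset\R^3$ be the sum of the ranges of all $J(p)$. It is invariant under each $J\in\mathcal J$ and under the corresponding $B$ and $N$. Testing \eqref{eq:dual} on $\mathcal V^\perp$ shows that $x_i\in\mathcal V$.

In Steps 2--4 we replace the summand $H_0\otimes\mathrm{span}(e_1,e_2)$ of the feature space by $\R^4$. We allow any vector of $\R^4$ to be used with any $J\in\mathcal J$, and we keep the attitude at $q_*$. Step 5 removes this idealization. Put $s_0=\beta/2$ if $\beta>0$ and $s_0=1$ otherwise.

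\emph{Step 2: seeds.} Let $N_l$ denote the matrix in \eqref{eq:step} for size $s_0$ and position $p_l$. Since $(I-N_l)J(p_l)$ and $J(p_l)$ have the same range, we can choose at most three pairs $(p_l,v_l)$ for which the vectors $(I-N_l)J(p_l)v_l$ form a basis of $\mathcal V$. Take orthonormal $f_l\in\R^4$ and a small $\lambda>0$. At each $p_l$ make the move with feature
\[
\sqrt{s_0}\,\big(f_l\oplus\Phi(q_*,p_l)\otimes(0,\lambda v_l)\big).
\]
These moves have size $s_0+O(\lambda^2)$.

Let $X=\bar\theta|_{\R^4}$, let $\Sigma$ be the compression of $\bar R^{-1}$ to $\R^4$, and define
\[
Y=X\Sigma^{-1}X^\T .
\]
The model takes values in $\mathcal V$. By \eqref{eq:step}, $Xf_l=\lambda(I-N_l)J(p_l)v_l+o(\lambda)$ after the seeds. For small $\lambda$, the value $Y_0$ of $Y$ at this point is therefore positive definite on $\mathcal V$, and $Y_0=O(\lambda^2)$.

No later move has a component in $H_v$. So only the seeds contribute to the $H_v$ part of \eqref{eq:normal}. Since $\Sigma\preceq I$, we have $\|X\|^2\le\tr Y$, and at all times
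\begin{equation}\label{eq:slope}
\|\bar\theta|_{H_v}\|\le C\lambda\,(1+\|X\|),
\end{equation}
with $C$ independent of $\lambda$ and of the later moves.

\emph{Step 3: the cycle.} Suppose that $Y$ is positive definite on $\mathcal V$, and let $w\in\mathcal V$ satisfy $w^\T Y^{-1}w\le1$. The map $X\Sigma^{-1/2}:\R^4\to\mathcal V$ is onto and has a nontrivial kernel. Hence $w=X\Sigma^{-1/2}o$ for some \emph{unit} vector $o$. The move with feature $\sqrt s\,\Sigma^{-1/2}o$ has size $s$. By \eqref{eq:step},
\[
X^+\Sigma^{-1/2}=X\Sigma^{-1/2}-(I-N)wo^\T,\qquad
(\Sigma^+)^{-1}=\Sigma^{-1/2}(I+s\,oo^\T)\Sigma^{-1/2}.
\]
Thus $Y^+=Y-ww^\T+(1+s)Nww^\T N^\T$. Write $w=(I-J)x$. For $\beta>0$ we have $Nw=x/(1+s)-Jx$, and therefore
\begin{equation}\label{eq:pump}
Y^+-Y=s\Big(Jxx^\T J^\T-\frac{xx^\T}{1+s}\Big).
\end{equation}
For $\beta=0$ the same formula holds with an error $O(s^2|x|^2)$ supported on $\mathcal V$.

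Choose $s$ with $(1+s)L^2>1$, and with $s<\beta$ if $\beta>0$. Run cyclically through the pairs $(J_i,x_i)$. By \eqref{eq:dual}, the terms \eqref{eq:pump} of one cycle add up to at least
\[
s\Big(L^2-\frac1{1+s}\Big)\sum_ix_ix_i^\T ,
\]
which is positive semidefinite and nonzero. Multiply all $x_i$ by a common small factor. Then $Y\succeq Y_0/2$ during every cycle, every required $w$ satisfies $w^\T Y^{-1}w\le1$, and $\tr Y$ varies by at most $1$ within a cycle. So $\tr Y$ reaches any prescribed level $\Gamma^2\ge1$, and we stop at the end of the first cycle in which it ends above that level.

For $\beta=0$ we have $L>1$, so $s$ may be arbitrarily small. Reaching the level takes $O(1/s)$ cycles, and the accumulated error is $O(s)$. We choose $s$ after $\lambda$, $\Gamma$ and the scale of the $x_i$, so small that the preceding statements remain true. In both cases $\|X\|\le C\Gamma$ throughout.

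\emph{Step 4: transfer to the yaw axis.} There is $f\in\R^4$ with $f^\T\Sigma f=s_0/2$ and $|Xf|^2=s_0\|Y\|/2\ge s_0\Gamma^2/6$. Let $Q_f$ be the pose of the first seed, and let $o_3$ be the unit vector along $\Phi(Q_f)\otimes e_3$. No earlier move has used $e_3$. So the move at $Q_f$ with feature $f\oplus\sqrt{s_0/2}\,o_3$ has size $s_0$, and \eqref{eq:step} gives
\[
\bar\theta^+o_3=-(2s_0)^{-1/2}(I-N_1)Xf .
\]
Hence \eqref{eq:loaded} holds with $|w_f|\ge\Gamma/C$, and still $\|X\|\le C\Gamma$. These constants do not depend on $\lambda$ or $\Gamma$. Choose $\Gamma$ so that $|w_f|\ge2\Lambda$, and then $\lambda$ so that \eqref{eq:slope} bounds all slopes by $\eta/2$.

\emph{Step 5: return to the true features.} The list of moves is finite. Replace each $J_i\in\mathcal J$ by a nearby value $J(p_i)$. Apply Lemma~\ref{lem:survey} to the positions of all moves and to their components $f_i\in\R^4$. Put the survey first. In the $i$th move, replace $q_*$ by $q_i$ and $f_i$ by $\Phi(q_i,p_i)\otimes\omega_i$. Every feature now has the form \eqref{eq:move}.

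The survey does not affect $H_v$ or $H_0\otimes e_3$. So all initial covariances are arbitrarily close to those used above. By continuity of plans, the same is true of the sizes, the labels and the values $\bar\theta\psi_j$. By \eqref{eq:normal}, it is then true of the slopes and of $w_f$. \hfill$\square$

\subsection{Realization in closed loop}

\begin{lemma}\label{lem:real}
Consider an admissible plan with slopes at most $\eta=1/(4\sqrt{1+\beta})$, final model $\bar\theta$ and final pose $Q_f$. There are references, indexed by $\epsilon\to0$, and update times $T=T(\epsilon)$ of the $\beta$-rule such that the closed loop with zero initial error satisfies
\[
Q(T)=Q_f,\qquad\|\theta_T-\bar\theta\|\to0,\qquad\sup_{t\le T}\big(|\xi_d|+|\delta p|\big)\to0 .
\]
If $\beta=0$, then $\xi_d$ is smooth on $[0,T]$ and each of its derivatives tends to zero uniformly.
\end{lemma}

\textit{Proof:} We prescribe the actual motion and derive the reference from it. Constants may depend on the plan but not on $\epsilon$.

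\emph{The motion.} Fix a nonzero smooth $\chi_0$ supported in $(0,1)$. Put
\[
\chi(t)=c_\epsilon\,\chi_0(\epsilon^2t)\sin\big(t\log(1/\epsilon)\big),
\]
with $c_\epsilon$ chosen so that $\|\dot\chi\|_2=1$. Then $c_\epsilon$ has order $\epsilon/\log(1/\epsilon)$. So $\|\chi\|_2\to0$, and $\chi$ and each of its derivatives tend to zero uniformly. Each move is carried out in two phases.
\begin{itemize}
\item[(a)] Travel to $Q_i$ in time $1/\epsilon$, by slowing down a fixed smooth path that is constant near its ends. Rest there for time $\epsilon^{-3}$, and then until the next update.
\item[(b)] Measuring time from the start of this phase, follow for time $\epsilon^{-2}$ the curve
\[
q=q_i\circ\exp\big(\tfrac12\chi\, r_{i,\omega}\big),\qquad
p=p_i+\chi\,\bar v_i(\tau),\qquad\tau(t)=\int_0^t\dot\chi^2 .
\]
Then rest until the next update.
\end{itemize}
For $\beta=0$ there is no waiting for updates. For $\beta>0$ the wait is finite, because the information along $\Phi(Q_i)\oplus0$ grows linearly at rest.

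The labels are $y=J(p)v$. Define the nominal command by
\begin{equation}\label{eq:solve}
a_\omega=\omega,\qquad a_v=v-y+\theta_{[t]}\phi(Q,a).
\end{equation}
This linear equation has a unique solution while the slope of $\theta_{[t]}$ is at most $1/2$. Define the reference by $q_d=q$, $\dot p_d=a_v+K_v(p-p_d)$ and $p_d(0)=p(0)$. Then \eqref{eq:nominal}, \eqref{eq:plant} and \eqref{eq:control} hold. So the prescribed motion is the closed-loop response to this reference.

\emph{Comparison with the plan.} During the $i$th oscillation put
\[
\bar a=\dot\chi\,r_i,\qquad\bar\phi=\dot\chi\,\psi_i,\qquad\bar y=\dot\chi\,\bar y_i(\tau),
\]
and let these signals vanish at other times. Since $d\tau=\dot\chi^2dt$, the fit $\bar\theta_t$ to $(\bar\phi,\bar y)$ is the fit of the plan. Let $\phi^\circ$ be $\Phi(Q)\oplus0$ in phase (a) and $\Phi(Q_i)\oplus0$ in phase (b). Define
\[
\Delta=\phi-\phi^\circ-\bar\phi,\qquad D(t)=\|a-\bar a\|_{L^2(0,t)} .
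\]
On $[0,t]$ we have $\|\Delta\|_2\le CD(t)+o(1)$ and $\|y-\bar y\|_2=o(1)$.

Put $\bar e=\bar y-\bar\theta_t\bar\phi$. Subtracting the normal equations and using $\bar\theta_t\phi^\circ=0$, we get
\[
(\theta_t-\bar\theta_t)R_t=\int_0^t(y-\bar y-\bar\theta_t\Delta)\,\phi^\T+\int_0^t\bar e\,\Delta^\T+\int_0^t\bar e\,\phi^{\circ\T}.
\]
On each oscillation $\phi^\circ$ is constant, and $\bar e$ is $\dot\chi$ times a function of $\tau$ with bounded $C^1$ norm. Integration by parts shows that the last term is $O(\sup|\chi|)$. Also $\|\bar e\|_2\le C$. Multiply by $R_t^{-1/2}$, and use $R_t\succeq I$ and $R_t\succeq\int_0^t\phi\phi^\T$. This gives, uniformly in $t$,
\begin{equation}\label{eq:compare}
\|\theta_t-\bar\theta_t\|_{R_t}\le CD(t)+o(1).
\end{equation}

We work up to the first time at which $D$ reaches a small constant $d_0$. Until then \eqref{eq:compare} keeps the slope below $1/2$, so $a$ is defined and bounded. We show by induction over the phases that $D=o(1)$, so that $d_0$ is never reached. Each phase starts at an update time $t_0$, with $D(t_0)=o(1)$.

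\emph{Phase (a).} Here $\bar\theta$ is constant, $\bar a=0$ and $\|\xi\|_2=o(1)$. Since $a=\xi-\zeta$ and $\zeta$ is translational, $|y-\bar\theta\phi|\le C|\xi|+\eta|\zeta|$. Lemma~\ref{lem:gain} with $g=\bar\theta$, together with \eqref{eq:compare} at $t_0$, gives $\|\zeta\|_2\le o(1)+\frac14\|\zeta\|_2$. Hence $\|a\|_2=o(1)$ on this phase.

\emph{Phase (b).} Because $\|\Delta\|_2=o(1)$ up to $t_0$, and $\int\dot\chi=0$ on each earlier oscillation,
\[
R_{t_0}\succeq(1-o(1))\Big(I+\int_0^{t_0}\phi^\circ\phi^{\circ\T}+\int_0^{t_0}\bar\phi\bar\phi^\T\Big).
\]
The right side is block diagonal. Let $s_i$ be the size of the move. In view of the preceding rest,
\begin{equation}\label{eq:var}
\|\phi^\circ\|_{R_{t_0}^{-1}}^2\le2\epsilon^3,\qquad\|\psi_i\|_{R_{t_0}^{-1}}^2\le s_i+o(1).
\end{equation}

Let $\theta$ and $\bar\theta$ be the models in use. By \eqref{eq:move}, $\bar a_v=\dot\chi\bar v_i-\bar y+\bar\theta\bar\phi$. Subtract this from \eqref{eq:solve}. The differences $v-\dot\chi\bar v_i$ and $y-\bar y$ are $O(|\chi|)$, and $|\bar\theta\Delta|\le\eta|a-\bar a|+C|\chi|$. Therefore
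\begin{equation}\label{eq:point}
|a-\bar a|\le2\,|(\theta-\bar\theta)\phi|+C|\chi| .
\end{equation}

Suppose that $\beta>0$. Until the next update, $\|(\theta-\bar\theta)\phi\|_2^2\le\beta\|\theta-\bar\theta\|_{R_{t_0}}^2=o(1)$, so $D=o(1)$. By \eqref{eq:var}, the integral of $\phi^\T R_{t_0}^{-1}\phi$ over the part of the oscillation before that update is at most $s_i+o(1)<\beta$. So the update comes after the oscillation has ended, as the plan requires.

Suppose that $\beta=0$. By \eqref{eq:compare} and \eqref{eq:var},
\[
|(\theta-\bar\theta)\phi|\le C\big(D+o(1)\big)\big(\epsilon^{3/2}+|\dot\chi|+|\chi|+|a-\bar a|\big).
\]
For small $d_0$, the last term can be absorbed in \eqref{eq:point}, which yields
\[
\frac{d}{dt}D^2\le C\big(D^2+o(1)\big)\big(\epsilon^3+\dot\chi^2+\chi^2\big)+C\chi^2 .
\]
The second bracket has bounded integral over the phase, and $\|\chi\|_2\to0$. Gronwall's inequality gives $D=o(1)$. This completes the induction.

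\emph{The reference.} By \eqref{eq:compare}, $\|\theta_t-\bar\theta_t\|\to0$ uniformly. In particular $\theta_t|_{H_0}\to0$. Since $\xi\to0$ uniformly, \eqref{eq:solve} shows that $a\to0$ uniformly. The same follows in turn for $\zeta$, $\delta p$ and $\xi_d$.

For $\beta=0$, $a$ is a smooth function of $(Q,\xi,\theta)$. Moreover $\dot\theta=\zeta_v\phi^\T R^{-1}$ and $\frac{d}{dt}R^{-1}=-R^{-1}\phi\phi^\T R^{-1}$, with $\|R^{-1}\|\le1$. Every term of the $j$th derivative of $a$ is thus a bounded factor times a derivative of $\xi$ of order at most $j$, or of $\zeta$ of order less than $j$. By induction, all derivatives of $a$, $\zeta$, $\delta p$ and $\xi_d$ tend to zero uniformly. \hfill$\square$

\medskip

\textit{Proof of Theorem~\ref{thm:unsafe}:} Fix a smooth $\varpi\ge0$ that is positive exactly on $(0,1)$, and whose derivatives of order $0,\dots,m$ are at most $\min(1,b_0/2)$ in absolute value. Take the plan of Lemma~\ref{lem:plan}, with $\Lambda$ to be chosen below. Realize it by Lemma~\ref{lem:real}, with $\|\theta_T-\bar\theta\|\le1$.

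After $T$, command the yaw rate $\omega_d=\varpi(t-T)e_3$. Put $v_d=0$ if $\beta>0$. If $\beta=0$, continue $v_d$ by its Taylor polynomial of order $m$ times a fixed cutoff. For small $\epsilon$ the reference has the required bounds, and $|p_d-p_f|\le1$ and $|v_d|\le1$ after $T$.

Suppose that $|\delta p|\le M$ on $[T,T+t_*]$, where $t_*\le1$. The following constants depend on $M$ but not on $\Lambda$, $t_*$ or the plan. On this interval $|a|+\|\phi\|\le C$ and $\Phi(Q)^\T\Phi(Q_f)\ge1/C$. An update at time $t$ adds $(\int\zeta_v\phi^\T)R_t^{-1}$ to the model, where the integral is over the last batch. With the corresponding formula for $\dot\theta$, this shows that
\[
\|\theta_{[t]}-\theta_T\|\le CS(t),\qquad S(t)=\int_T^t|\zeta| .
\]
The angular command is parallel to $e_3$, and $\bar\theta$ has slope at most $1$. So \eqref{eq:loaded} gives
\begin{equation}\label{eq:throw}
v=-\varpi\,\big(\Phi(Q)^\T\Phi(Q_f)\big)\,B(p)\,w_f+O(1+S).
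\end{equation}
Put $A=|w_f|\int_0^{t_*}\varpi$. Gronwall's inequality gives $S\le C(1+A)$. Take the component of \eqref{eq:throw} along $-w_f$, use the positivity of the symmetric part of $B$, and integrate:
\[
M+1\ge|p(T+t_*)-p_f|\ge c_1A-Ct_*(1+A),\qquad c_1>0 .
\]
Fix $t_*$ with $Ct_*\le c_1/2$. For large $\Lambda$ this inequality is false. Hence $|\delta p|$ exceeds $M$. \hfill$\square$

\subsection{Retraining by the clock}

The algorithm of \cite{source} retrains after batches whose lengths are chosen in advance. For controller \eqref{eq:control}, long batches remove the margin.

\begin{theorem}\label{thm:clock}
Let Assumption~\ref{as:2} hold, and suppose that $J(p_0)^2\ne0$ for some $p_0$. For all $b_0,M>0$ there is $T_0$ with the following property. Fix any locally finite set of update times that has two intervals of length at least $T_0$ between consecutive updates. Then some reference with $\sup|\xi_d|\le b_0$ drives the error from zero to $|\delta p|>M$.
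\end{theorem}

\textit{Proof:} Write $J=J(p_0)$ and choose $v_0$ with $J^2v_0\ne0$. At a fixed pose with position $p_0$, make the two moves
\[
r_1=n^2e_1+(0,nv_0),\qquad r_2=r_1+e_3 ,
\]
updating at the end of each. As $n\to\infty$, the first size has order $n^4$, so $N_1\to I-B=-BJ$. The second size $s_2$ stays bounded. By \eqref{eq:step}, the final model has the form \eqref{eq:loaded} with
\[
w_f=\frac{n}{1+s_2}\,BN_1Jv_0 ,
\]
and both models have slope $O(n^{-2})$. Fix $n$ so that $|w_f|\ge\Lambda$ and the slopes are at most $1/4$.

Realize the two moves by oscillations inside the two long intervals, and rest at all other times. Use $\chi(t)=c_\epsilon\chi_0(t/T_0)\sin(t/\epsilon)$, again with $\|\dot\chi\|_2=1$. Let $T$ be the end of the second interval. It does not depend on $\epsilon$.

The derivations of \eqref{eq:compare} and \eqref{eq:point} did not use the update rule, and both hold on $[0,T]$. Since $\|\phi\|\le C(1+|a-\bar a|)$, they give $\frac{d}{dt}D^2\le CD^2+o(1)$ while $D\le d_0$. Hence $D\to0$ and $\theta_T\to\bar\theta$.

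For small $\epsilon$ we have $\sup|\dot\chi|\le CT_0^{-1/2}$. By \eqref{eq:solve}, $|\xi_d|+|\delta p|\le CT_0^{-1/2}+o(1)$ on $[0,T]$, where $C$ does not depend on the update times. Choose $T_0$ to make this less than $\min(1,b_0)$. Finish with the yaw manoeuvre in the proof of Theorem~\ref{thm:unsafe}, which applies to any update times. \hfill$\square$

\begin{remark}
In particular, every clock schedule with unbounded gaps, such as $t_n=2^n$, is unsafe for these couplings. Retraining when the \emph{information} doubles has a positive margin, and retraining when the \emph{time} doubles has none.
\end{remark}

\section{Examples}

\subsection{Heading and gain errors}

Use the kernel of Assumption~\ref{as:2} with $c>0$. Suppose that the commanded velocity is rotated about the vertical by a constant angle $\vartheta$, with $|\vartheta|<90^\circ$. Then $\kappa=|1-e^{-i\vartheta}|=2|\sin(\vartheta/2)|$, and Corollary~\ref{cor:iff} gives the threshold
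\[
|\vartheta|=2\arcsin\frac1{2\sqrt{1+\beta}} .
\]
If the velocity is instead multiplied by a constant $b>0$, then $\kappa=|1-1/b|$. Table~\ref{tab:margins} lists the resulting ranges.

\begin{table}[h]
\centering
\caption{Safe ranges, up to endpoints, among $|\vartheta|<90^\circ$ and $b>0$.}\label{tab:margins}
\begin{tabular}{lcc}
\toprule
Retraining & Heading error & Actuator gain\\
\midrule
No learning & $|\vartheta|<90^\circ$ & $b>0$\\
Continuous & $|\vartheta|<60^\circ$ & $b>1/2$\\
$\beta=1$ & $|\vartheta|<\arccos\frac34\approx41.4^\circ$ & $2-\sqrt2<b<2+\sqrt2$\\
Clock with unbounded gaps & $\vartheta=0$ & $b=1$\\
\bottomrule
\end{tabular}
\end{table}

Contraction in the command, which here means $|b-1|<1$, is therefore neither necessary nor sufficient for this controller. Under continuous retraining $b=0.4$ is unsafe and $b=10$ is safe.

\begin{remark}
The lost heading margin can be recovered. Let $|\vartheta|\le\vartheta_0<90^\circ$, and train on the labels $\theta_{[t]}\phi+\zeta'$, where $\zeta'=\zeta/\cos\vartheta_0$. They differ from $\rho(Q,a)$ by $(I-\cos\vartheta_0\,B^{-1})\zeta'$, where $B$ is extended by the identity on angular velocities. This matrix has norm at most $\sin\vartheta_0$. The proof of Theorem~\ref{thm:safe}(i) then applies whenever $\beta<\cot^2\vartheta_0$.
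\end{remark}

\subsection{One-way couplings}

A loss of altitude proportional to the yaw rate is a simple model of the effect discussed in \cite{source}. Giving the vertical velocity a small weight in $P$ shows that $\kappa=0$. If its coefficient is in the RKHS of $k_Rk_P$, such a coupling is safe under every $\beta$-rule, whatever its strength.

Two one-way couplings can nevertheless interact. Let $G_1$ and $G_2$ be Gaussian bumps of height one and width $\ell$, with centres $p_1$ and $p_2$. Let $0<\lambda<2$ and
\[
J(p)v=\lambda\,\big(G_2(p)v_3,\ 0,\ G_1(p)v_1\big).
\]
Both assumptions hold if the centres are far enough apart. Each term alone has $\kappa=0$, and the eigenvalues of $J(p)$ tend to zero uniformly as the centres separate. But $\|J(p)\|\le\lambda$, and $J(p_1)J(p_2)$ has the eigenvalue $\lambda^2$. Hence $\kappa=\lambda$. The loop is unsafe for $\lambda>(1+\beta)^{-1/2}$, however distant the two regions are.

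\subsection{Learning from the pose error alone}

The GP of \cite{source} takes the pose error as input and omits the command. This does not avoid the instability.

\begin{proposition}
Consider a constant heading error $0<\vartheta<90^\circ$, with $K_v=\alpha I$ and exact labels. Let the GP take the pose error as input, with a kernel that is squared exponential in $\delta p$ at zero attitude error, and let it be trained once. For all $b_0,M>0$ there are a reference with $\sup|\xi_d|\le b_0$, an initial error at most $b_0$ and a training time such that $|\delta p(t)|\ge M$ for all large $t$.
\end{proposition}

\textit{Proof:} Keep $q=q_d=1$, identify the horizontal plane with $\C$, and let $p_d=\epsilon e^{i\Omega t}$. Start on the periodic response $\delta p=Ae^{i\Omega t}$ of the nominal loop, where $0\ne A=O(\epsilon)$. The labels are $y=\dot{\delta p}+\alpha\,\delta p=(\alpha+i\Omega)\delta p$.

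Train after a whole number of periods. By rotational symmetry, the posterior mean on the plane is $(\alpha+i\Omega)g(|\delta p|)\delta p$. Here $g(r)$ is a positive multiple of $e^{-r^2/2\ell^2}I_1(r|A|/\ell^2)/r$, with $I_1$ the modified Bessel function, and $g(|A|)\to1$ as the training time grows. For small $\epsilon$ and long training, $\frac12e^{-M^2/2\ell^2}\le g\le2$ on $(0,M]$.

After training, hold the reference still. Then
\[
\frac{d}{dt}\log|\delta p|=g\,\Omega\sin\vartheta-\alpha(1+g)\cos\vartheta .
\]
Choose $\Omega$ first, so large that this is at least $1$ for $0<|\delta p|\le M$. Then choose $\epsilon$ and the training time. \hfill$\square$

This does not contradict the theorem of \cite{source}, whose hypotheses exclude residuals that depend on the command.

\section{Conclusions and future work}

Cancelling a learned residual closes a second feedback loop through the training labels. Under the $\beta$-rule, the condition $(1+\beta)\kappa^2<1$ makes this loop safe for residuals in the RKHS. For the kernel and couplings of Assumption~\ref{as:2}, the reverse strict inequality makes it unsafe. In that class a common quadratic norm is thus necessary, and the retraining rule determines the robustness of the controller as well as its cost.

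The converses are worst-case statements. Their references are very long, and we bound accelerations only under continuous retraining. We have not decided the equality case, nor proved a converse for noisy labels, for nonlinear or attitude-dependent couplings, or for finitely smooth kernels. The last question is of practical interest, because Lemma~\ref{lem:survey} relies on analyticity and a Mat\'ern kernel might tolerate more spatial variation. Controllers that regress on the applied command and invert the learned model form a different architecture and are not covered here.

\section*{Appendix: Proof of Lemma~\ref{lem:noise}}

Consider one component and divide it by $\sigma$. Then $n=\phi^\T R_{[t]}^{-1}S_{[t]}$, where $S_t=\int_0^t\phi\,dW$. Put $U_t=S_t^\T R_t^{-1}S_t\ge0$ and $l=\log(12/\delta)$.

Let $\beta>0$. On a batch starting at $t_j$, completing the square gives
\[
U_t-U_{t_j}=2\int_{t_j}^tn\,dW-\int_{t_j}^tn^2+\Big\|S_t-S_{t_j}-\int_{t_j}^t\phi\,n\Big\|_{R_t^{-1}}^2 .
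\]
The update rule implies $\|\int\phi\,n\|_{R_t^{-1}}^2\le\frac\beta{1+\beta}\int n^2$. Apply $(x+x')^2\le(1+2\beta)x^2+(1+\frac1{2\beta})x'^2$ and sum over the batches, cutting the last one at $T$. This gives
\begin{equation}\label{eq:app}
\frac1{2(1+\beta)}\int_0^Tn^2\le2\int_0^Tn\,dW+(1+2\beta)Z_T,\qquad
Z_T=\sum_j\|S_{t_{j+1}}-S_{t_j}\|_{R_{t_{j+1}}^{-1}}^2 .
\end{equation}

We bound $Z_T$ by the method of mixtures \cite{abbasi}. On each batch, average the exponential supermartingale $\exp(\int f\,dW-\frac12\int f^2)$ over an auxiliary centred GP $f$ with covariance $\phi(z)^\T R_{t_j}^{-1}\phi(z')$. The product of these averages is the nonnegative supermartingale $\exp(Z_T/2-\gamma_T)$. So $Z_T\le2(\gamma_T+l)$ for all $T$, except with probability $\delta/12$.

For $\beta=0$, It\^o's formula gives $dU=2n\,dW-n^2dt+2\,d\gamma$. So the inequality in \eqref{eq:app} holds with $Z_T=2\gamma_T$.

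In both cases the exponential supermartingale with integrand $n/(4(1+\beta))$ gives
\[
2\int_0^Tn\,dW\le\frac1{4(1+\beta)}\int_0^Tn^2+8(1+\beta)\,l
\]
for all $T$, except with probability $\delta/12$. Substituting in \eqref{eq:app} yields $\int_0^Tn^2\le48(1+\beta)^2(\gamma_T+l)$. A union bound over the six components completes the proof. \hfill$\square$

\end{document}
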